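\documentclass[reprint,aip,jcp,onecolumn]{revtex4-2}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Exponential lower bounds for neuron product states representing a single Slater determinant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Neuron product states (NPS), which include restricted Boltzmann machines (RBM), can approximate any real fermionic wavefunction on $K$ spin-orbitals with $2^K$ neurons. We show that, in a fixed orbital basis, exponential cost already arises for one Slater determinant, which neural network backflow represents with one neuron. First, for all standard (o-minimal) activation functions and unrestricted weights, almost every real half-filled determinant needs at least $1.2^K$ neurons, for large $K$, to be approximated arbitrarily well by an NPS or a one-hidden-layer feedforward network. Second, the obstruction persists at finite error. Consider $N_h$ neurons that are piecewise monotone in modulus or are complex RBM units, with nonzero outputs of modulus between $e^{-B}$ and $e^B$. We construct determinants for which a Born distribution within relative entropy $1/128$ requires $N_hB\ge2^{\Omega(\sqrt K)}$. For any polynomial bound on $N_hB$, some determinant forces relative entropy $\Omega(K/\ln^2K)$. Third, for $k$ up to a constant times $K^{1/4}$, there is a gapped quadratic Hamiltonian on which every correlator product state with $k$-site correlators has energy error $\Omega(K/k^4)$. No complexity assumption is used, and the bounds for the product forms hold even if the exact fermionic signs are supplied for free.
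\end{abstract}

\maketitle

\section{Introduction}
Most wavefunction methods for electrons start from a Slater determinant and add correlation to it. Neural network quantum states~\cite{carleo} offer another route. In second quantization the basis already carries the antisymmetry, so a network can output the amplitudes directly~\cite{choo}. Many successful fermionic ans\"atze nevertheless keep an explicit determinant~\cite{nomura,luo,robledo}. It is natural to ask whether a shallow network can do without one.

Li, Zhao and Zhang~\cite{li} recently proved universality for three ans\"atze in this setting. Let $\vec n\in\{0,1\}^K$ be an occupation number vector with $N$ electrons. The neuron product state (NPS)~\cite{wu,li} and the feedforward neural network (FNN) with one hidden layer are
\begin{equation}
\psi_{\rm NPS}(\vec n)=\prod_{\alpha=1}^{N_h}\phi_\alpha(b_\alpha+\vec w_\alpha^T\vec n),\qquad
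\psi_{\rm FNN}(\vec n)=\sum_{\alpha=1}^{N_h}c_\alpha\phi_\alpha(b_\alpha+\vec w_\alpha^T\vec n).
\end{equation}
The restricted Boltzmann machine (RBM) is the NPS with $\phi(z)=1+e^z$ and one further neuron $e^z$ for the visible bias. The third ansatz, neural network backflow (NNBF)~\cite{luo}, is a determinant whose orbitals are outputs of an FNN. With suitable activations, $2^K$ neurons suffice in all three cases, so universality does not distinguish between them.

We distinguish them with the simplest fermionic target,
\begin{equation}
\Psi(\vec n)=\det U_{\vec n},\label{eq:slater}
\end{equation}
where $U\in\mathbb R^{K\times N}$ and $U_{\vec n}$ consists of the occupied rows. The orbital basis is fixed throughout, and all wavefunctions are restricted to the $N$-electron sector. NNBF represents Eq.~\eqref{eq:slater} with one constant neuron. We prove the following.
\begin{enumerate}
\item At arbitrary precision, almost every half-filled determinant needs $1.2^K$ NPS or FNN neurons for large $K$. The activations must be tame, but the weights are unrestricted (Theorem~\ref{thm:exact}).
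\item At a small constant relative entropy, some determinants need $N_hB\ge2^{\Omega(\sqrt K)}$. Here the neurons are piecewise monotone in modulus or are complex RBM units, and $B$ bounds the logarithms of their nonzero outputs (Theorem~\ref{thm:main}, our main result). A converse holds for the error per orbital (Theorem~\ref{thm:upper}).
\item For the same determinants, correlator product states (CPS)~\cite{changlani} of low order have a large variational energy error, however many correlators they contain (Theorem~\ref{thm:cps}).
\end{enumerate}
The difficulty of fermions is usually attributed to their signs. Our bounds for NPS and CPS use only $|\psi|$, so no sign rule or separate phase network can remove them.

Earlier lower bounds are of a different kind. Gao and Duan~\cite{gao} exclude small RBM, under complexity assumptions, for states whose amplitudes are hard to compute. That argument cannot apply to Eq.~\eqref{eq:slater}. Entanglement~\cite{paul} and counting~\cite{anschuetz} arguments give polynomial bounds. Walsh analysis limits additive networks with controlled activations~\cite{wang} and characterizes RBM of bounded connectivity~\cite{walshness}; the latter work lists fermions as an open direction. Zweig and Bruna~\cite{zweig} separate two determinant-based ans\"atze in first quantization. The closest result is that of Martens \emph{et al.}~\cite{martens}, extended in Ref.~\cite{reinhart}. It shows that a real RBM needs exponential size or weights for a distribution built from the inner product modulo 2. To our knowledge, no superpolynomial bound for NPS or RBM was known for a free-fermion state.

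The idea behind the main result is physical. We build a ring of orbitals in which a flux $\pi$ changes the distribution of occupation numbers by a constant amount, yet changes the average of every log-neuron by an exponentially small amount. An NPS then fits the true distribution no better than it fits the mixture of the two fluxes, which has higher entropy. Long-range conditional correlations of this type were identified as an obstacle for neural states in Ref.~\cite{yang}.

Section~\ref{sec:exact} treats arbitrary precision, Sec.~\ref{sec:finite} finite precision, and Sec.~\ref{sec:cps} CPS. The last section states what remains open. The ring is constructed in the Appendix.

\section{NPS and FNN states at arbitrary precision}\label{sec:exact}
We say that $N_h$ neurons \emph{represent} $\Psi$ if $\Psi$ is a limit of scalar multiples of networks with $N_h$ neurons. The weights may diverge, as they do in the constructions of Ref.~\cite{li}.

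An activation $\phi$, defined on $\mathbb R$ or on $\mathbb C=\mathbb R^2$, is \emph{tame} if it is definable in the o-minimal structure $\mathbb R_{\rm an,exp}$, or if it is periodic in one coordinate and definable on one period. Examples are ReLU, polynomials, $e^z$, $1+e^z$, the sigmoid, $\tanh$, $\cosh$ and $\cos$. Some such condition is necessary: with $w_k=2^k$, one neuron can read an arbitrary table stored in its activation.

\begin{theorem}\label{thm:exact}
Fix a finite set of tame activations and $1\le j\le\min(N,K-N)$. For almost every real Slater determinant $\Psi$, an FNN representing $\Psi$, or an NPS whose modulus represents $|\Psi|$, has
\begin{equation}
N_h+1\ \ge\ \frac{\binom Nj\binom{K-N}{j}}{\binom{j+2}{2}\binom Kj}.\label{eq:exact}
\end{equation}
In particular, $N_h\ge1.2^K$ when $N=K/2$ and $K$ is large.
\end{theorem}

The proof counts independent derivatives with respect to the orbitals, in the spirit of the partial derivative method~\cite{nisan}. Up to a scalar, almost every determinant is $\Psi_Z$, given by $U=\binom{1}{Z}$ with $Z\in\mathbb R^{(K-N)\times N}$, and has no zero amplitude. For sets $I$ of $j$ columns and $J$ of $j$ rows of $Z$, let $\mathcal D_{IJ}=\det(\partial/\partial Z_{ai})_{a\in J,i\in I}$. The first lemma rests on a form of Cayley's identity~\cite{cayley}.

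\begin{lemma}\label{lem:cayley}
If $\Psi_Z$ has no zero amplitude, the $\binom Nj\binom{K-N}j$ functions $\mathcal D_{IJ}\Psi_Z$ of $\vec n$ are linearly independent. So are the functions $\mathcal D_{IJ}\ln|\Psi_Z|$.
\end{lemma}

\begin{proof}
Let $E=\binom01$ be the $K\times(K-N)$ block matrix and $G=U_{\vec n}^{-1}E_{\vec n}$. Then $\Psi_{Z+Y}=\Psi_Z\det(1+GY)$. The expansion $\det(1+GY)=\sum_{|I|=|J|}\det G_{IJ}\det Y_{JI}$ gives
\[
\mathcal D_{IJ}\Psi_Z=j!\,\Psi_Z\det G_{IJ}.
\]
The term of degree $j$ in $\ln\det(1+GY)$ is $(-1)^{j-1}\operatorname{tr}(GY)^j/j$. Its derivative with respect to $Y_{a_1i_1},\dots,Y_{a_ji_j}$ is $(-1)^{j-1}\sum_\pi\prod_tG_{i_ta_{\pi(t)}}$, where $\pi$ runs over the $(j-1)!$ cycles of length $j$. Each cycle has sign $(-1)^{j-1}$, so antisymmetrizing gives
\[
\mathcal D_{IJ}\ln|\Psi_Z|=(j-1)!\det G_{IJ}.
\]
By Cramer's rule, $\Psi_Z\det G_{IJ}$ is the determinant obtained by replacing the columns $I$ of $U$ by the columns $J$ of $E$. The columns of $U$ and $E$ form a basis, so these excited determinants are independent. Division by $\Psi_Z(\vec n)$ preserves independence.
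\end{proof}

To handle diverging weights we use four standard facts about definable sets and functions~\cite{dries}. A definable set is null or contains an open box. A definable real function of one variable has one-sided limits in $[-\infty,\infty]$. A definable family of nonempty sets has a definable selection. Finally, the domain of finitely many definable functions has a finite cylindrical decomposition into cells, on each of which they agree with $C^j$ functions defined near the cell.

\begin{lemma}\label{lem:limit}
Let $g(Z,\epsilon)$ be real, definable and $C^1$ on $Q\times(0,\epsilon_0)$, where $Q$ is an open box. Suppose $g\to0$ pointwise as $\epsilon\to0$. Then any given partial derivative $\partial g$ in $Z$ tends to zero pointwise on a smaller box.
\end{lemma}

\begin{proof}
For $0<\delta<\epsilon_0$, consider the definable set of $Z$ such that $\partial g(Z,\epsilon)>\delta$ for all $\epsilon<\delta$. If it contained a box, the mean value theorem would contradict $g\to0$. It is therefore null, and the same holds for $-g$. Taking rational $\delta$ shows that $\lim_{\epsilon\to0}\partial g$, which exists everywhere, vanishes almost everywhere. The set where it vanishes is definable, so it contains a box.
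\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
For a periodic activation, reduce the parameters modulo the period. Only finitely many periods are then used, so all activations may be taken definable. Fix $N_h$ and the activation of each neuron. In both cases a target $F_0(Z)$ is a limit of functions
\[
F(\vec n)=c_0+\sum_\alpha c_\alpha\kappa_\alpha(b_\alpha+\vec w_\alpha^T\vec n).
\]
For the FNN, $F_0=\Psi_Z$ and $\kappa_\alpha=\phi_\alpha$. For the NPS, $F_0=\ln|\Psi_Z|$ and $\kappa_\alpha=\ln|\phi_\alpha|$, set to zero where $\phi_\alpha=0$.

The set of such $Z$ is definable. Suppose it is not null, so that it contains a box $Q$. Select the parameters as definable functions of $(Z,\epsilon)$ with $\|F-F_0\|<\epsilon$. By cell decomposition, we may shrink $Q$ and choose $\epsilon_0$ so that on $Q\times(0,\epsilon_0)$ the parameters are $C^j$, and each argument $b_\alpha+\vec w_\alpha^T\vec n$ stays in one cell on which $\kappa_\alpha$ is $C^j$. Apply Lemma~\ref{lem:limit} repeatedly to the real and imaginary parts of $F-F_0$ and their derivatives. This gives a point $Z$ at which $\mathcal D_{IJ}F\to\mathcal D_{IJ}F_0$ for all $I,J$. By Lemma~\ref{lem:cayley}, the $\mathcal D_{IJ}F$ are independent there for some small $\epsilon$.

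Fix this $(Z,\epsilon)$. Every $Z$-derivative of $b_\alpha+\vec w_\alpha^T\vec n$ is affine in $\vec n$. By the chain rule, every derivative of order $j$ of the $\alpha$-th term has the form
\[
\sum_{|\gamma|\le j}k_{\alpha\gamma}(\vec n)R_\gamma(\vec n),
\]
where $R_\gamma$ is a polynomial of degree at most $j$. Here $k_{\alpha\gamma}(\vec n)$ is the $\gamma$-th partial derivative of the local extension of $\kappa_\alpha$. It does not depend on which $Z$-derivative is taken. There are at most $\binom{j+2}2$ multi-indices $\gamma$.

On the $N$-electron sector, polynomials of degree at most $j$ are spanned by the $\binom Kj$ monomials $n_T=\prod_{t\in T}n_t$ with $|T|=j$. Indeed, $\binom{N-|A|}{j-|A|}n_A=\sum_{T\supseteq A,|T|=j}n_T$. So the $\mathcal D_{IJ}F$ lie in a space of dimension at most $1+N_h\binom{j+2}2\binom Kj$, which proves Eq.~\eqref{eq:exact}.

For $N=K/2$ take $j=\lfloor K/8\rfloor$. The bound becomes $2^{[H_2(1/4)-H_2(1/8)-o(1)]K}$, with $H_2$ the binary entropy, and $H_2(1/4)-H_2(1/8)>0.267>\log_21.2$.
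\end{proof}

\section{NPS at finite precision}\label{sec:finite}
Theorem~\ref{thm:exact} leaves open whether a small NPS can be accurate enough in practice. Let $p$ and $q$ be the normalized Born distributions of the target and of the NPS. We measure the error by the relative entropy $D(p\|q)=\sum p\ln(p/q)$, as is usual for Boltzmann machines.

For $P,B\ge1$, call a neuron \emph{$(P,B)$-regular} if its nonzero outputs have modulus in $[e^{-B},e^B]$ and it is of one of two types.
\begin{enumerate}
\item[(a)] Its parameters are real. Either $|\phi|$ has at most $P$ intervals of monotonicity, or it is periodic with at most $P$ such intervals per period.
\item[(b)] Its parameters are complex, and $\phi(z)=1+e^z$ or $\phi(z)=e^z$.
\end{enumerate}
Exact zeros and sign changes are allowed, and there is no restriction on connectivity. A real RBM with parameters bounded by $\lambda$ has $B\le(K+1)\lambda+1$. A $\tanh$ neuron whose parameters are multiples of $2^{-s}$, of any size, has $B\le s+1$.

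\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. For every integer $L\ge1$ and every even $K\ge100L^2$, there is a real half-filled Slater determinant $\Psi_{K,L}$ such that every NPS of $(P,B)$-regular neurons with
\begin{equation}
CPK^3N_hB\le2^L\label{eq:budget}
\end{equation}
satisfies
\begin{equation}
D(p\|q)\ge\frac{K}{12800\,L^2}.\label{eq:main}
\end{equation}
\end{theorem}

With $L=\lfloor\sqrt K/10\rfloor$ and $P$ fixed, an error below $1/128$ requires $N_hB\ge2^{\Omega(\sqrt K)}$. With $L$ proportional to $\ln K$, a polynomial budget leaves an error $\Omega(K/\ln^2K)$. For comparison, a constant wavefunction has error at most $K\ln2$.

The proof needs two lemmas. The first supplies the ring and is proved in the Appendix. The permutation $\tau$ plays the role of inserting a flux $\pi$.

\begin{lemma}\label{lem:ring}
For each $L\ge1$ there is a normalized real half-filled Slater determinant $\Phi_L$ on $K_L=60L^2+32L+2$ orbitals, and there are involutions $\tau,\tau_1,\dots,\tau_L$ permuting pairwise disjoint sets of orbitals, such that $p_L=\Phi_L^2$ and $\Delta=p_L-p_L\circ\tau$ satisfy:
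\begin{enumerate}
\item[(i)] $\|\Delta\|_1\ge1/2$;
\item[(ii)] $\big|\sum_{\vec n}\Delta(\vec n)e^{i\vec\theta^T\vec n}\big|\le2^{2-L}$ for every real $\vec\theta$;
\item[(iii)] $p_L$ and $p_L\circ\tau$ have the same support;
\item[(iv)] $\Delta\circ\tau_i=-\Delta$ for $i=1,\dots,L$.
\end{enumerate}
\end{lemma}

The second lemma expands a log-neuron in plane waves. For a function $f$ on $\Omega\subseteq\{0,1\}^K$, let $\|f\|_*$ be the infimum of the total variation of complex measures $\mu$ with $f(\vec n)=\int e^{i\vec\theta^T\vec n}d\mu(\vec\theta)$ on $\Omega$. This norm is submultiplicative. The indicator of a point has norm at most $1$, so $\|f\|_*\le2^K\max|f|$.

\begin{lemma}\label{lem:fourier}
If a $(P,B)$-regular neuron has no zero on $\Omega$, then $\big\|\ln|\phi(b+\vec w^T\vec n)|\big\|_*\le C_1PK^3B$ for an absolute constant $C_1$.
\end{lemma}

\begin{proof}
Every half-space of the cube can be written as $z(\vec n)\ge0$, where $z$ is affine with integer coefficients and $|z|\le M=2^{O(K\log K)}$~\cite{muroga}. Its indicator equals
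\[
\frac1{2\pi}\int_0^{2\pi}e^{itz(\vec n)}\sum_{k=0}^Me^{-ikt}\,dt .
\]
The Dirichlet kernel has $L^1$ norm $O(\log M)$, so the indicator has norm $O(K^2)$.

For type (a), reduce the weights modulo the period if there is one. Each superlevel set of $|\phi|$ then meets the range of the argument in at most $P(K+1)$ disjoint intervals. The indicator of an interval is a difference of two half-space indicators. The claim follows from
\[
\ln|\phi|=-B+\int_{-B}^B\mathbf 1[\,\ln|\phi|>t\,]\,dt .
\]
The modulus of a complex neuron $e^z$ is of type (a).

For $1+e^z$, write $z=s+it$, where $s$ and $t$ are real affine functions of $\vec n$. With $\zeta=e^{-|s|+it}$,
\[
\ln|1+e^z|=\max(s,0)+\ln|1+\zeta| .
\]
The first term is monotone in $s$ and lies in $[0,B+1]$, so the preceding argument applies to it. Also $|1+\zeta|\ge e^{-2B-1}$. Put $\rho=1-2^{-K-1}e^{-2B-1}$. Replacing $\zeta$ by $\rho\zeta$ changes the second term by at most $2^{-K}$ pointwise, and hence by at most $1$ in norm. Finally,
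\[
\ln|1+\rho\zeta|=\sum_{k\ge1}\frac{(-1)^{k-1}\rho^k}{k}e^{-k|s|}\cos kt .
\]
Both $\cos kt$ and $e^{-k|s|}$ have norm at most $1$, the latter being the Fourier transform of a Cauchy distribution. The series therefore has norm at most $-\ln(1-\rho)=O(K+B)$.
\end{proof}

We now combine the lemmas through Gibbs' inequality. The link between pseudoentropy and relative entropy is familiar in cryptography~\cite{vadhan}, and testing one neuron at a time recalls the discriminator lemma of Ref.~\cite{hajnal}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $m=\lfloor K/K_L\rfloor$. Since $K_L\le100L^2\le K$, we have $m\ge K/(200L^2)$. Let $\Psi_{K,L}$ consist of $m$ copies of $\Phi_L$ on consecutive blocks of orbitals. Half of the remaining orbitals are filled and the others are empty.

Let $\bar p$ be obtained from $p$ by replacing each factor $p_L$ by $\bar p_L=(p_L+p_L\circ\tau)/2$. By (iii), $p$ and $\bar p$ have the same support $\Omega$. Write $S$ for the Shannon entropy. Since $\bar p_L$ is $\tau$-invariant, Pinsker's inequality and (i) give
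\[
S(\bar p_L)-S(p_L)=D(p_L\|\bar p_L)\ge\tfrac12\|\Delta/2\|_1^2\ge\tfrac1{32}.
\]
Thus $S(\bar p)-S(p)\ge m/32$. Replacing one factor at a time and using (ii), we also get
\begin{equation}
\Big|\sum_{\vec n}(p-\bar p)(\vec n)\,e^{i\vec\theta^T\vec n}\Big|\le m\,2^{1-L}.\label{eq:fool}
\end{equation}

If $q$ has a zero on $\Omega$, then $D(p\|q)=\infty$. Otherwise $\ln q$ equals a constant plus $2\sum_\alpha\ln|\phi_\alpha|$ on $\Omega$. Take $C=256\,C_1$. Lemma~\ref{lem:fourier} and Eqs.~\eqref{eq:fool} and \eqref{eq:budget} give
\[
\Big|\sum(p-\bar p)\ln q\Big|\le m\,2^{1-L}\cdot2N_hC_1PK^3B\le\frac m{64}.
\]
Gibbs' inequality says $-\sum\bar p\ln q\ge S(\bar p)$. Hence
\[
D(p\|q)=-S(p)-\sum p\ln q\ge S(\bar p)-S(p)-\frac m{64}\ge\frac m{64}.\qedhere
\]
\end{proof}

The result transfers to the fidelity $\mathcal F=|\langle\Psi|\psi\rangle|^2$ of normalized states if the amplitudes of the NPS are not too small.

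\begin{corollary}\label{cor:fid}
In Theorem~\ref{thm:main}, suppose also that $q\ge e^{-aK}$ on the support of $p$, where $a\ge1$. Then $1-\mathcal F\ge1/(38400\,aL^2)$.
\end{corollary}

\begin{proof}
Apply the elementary inequality $r\ln r-r+1\le(2+\max(\ln r,0))(\sqrt r-1)^2$ (cf.\ Ref.~\cite{birge}) to $r=p/q\le e^{aK}$. It gives
\[
D(p\|q)\le(2+aK)\sum(\sqrt p-\sqrt q)^2\le2(2+aK)(1-\sqrt{\mathcal F})\le3aK(1-\mathcal F).\qedhere
\]
\end{proof}

Remarks: The extra hypothesis does not by itself limit accuracy. Raising every amplitude of a normalized state to modulus at least $2^{-K}$ moves it by at most $2^{-K/2}$.

The bound $\Omega(K/\ln^2K)$ for polynomial budgets cannot be raised to a fixed multiple of $K$ that is independent of the polynomial.

\begin{theorem}\label{thm:upper}
For every real Slater determinant on $K\ge2$ orbitals and every $0<\delta<1$, there is a $\tanh$ NPS with $D(p\|q)\le5\delta K$ and $N_hB\le K^{O(\delta^{-1}\ln(2/\delta))}$.
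\end{theorem}

We use Bernstein's theorem~\cite{trefethen}. If a function is analytic and bounded by $M$ inside the ellipse with foci $\pm1$ and semi-axis sum $\rho$, then some polynomial of degree $k$ approximates it on $[-1,1]$ within $2M\rho^{-k}/(\rho-1)$.

\begin{proof}
Let $\Gamma$ be the projector onto the occupied orbitals and $A_{\vec n}=\Gamma-\operatorname{diag}(1-n_1,\dots,1-n_K)$. This symmetric matrix has spectrum in $[-1,1]$. The modulus of its principal minor on a set $T$ is the marginal probability of $(n_t)_{t\in T}$ under $p$~\cite{kulesza}. Put $Q(\vec n)=|\det(A_{\vec n}+i\delta)|$. Then $Q\ge|\det A_{\vec n}|=p$. Expansion in principal minors gives
\[
\sum_{\vec n}Q(\vec n)\le\sum_T(2\delta)^{K-|T|}\le e^{2\delta K}.
\]
Apply Bernstein's theorem to $\frac12\ln(x^2+\delta^2)$ with $\rho=1+\delta/2$. It gives a polynomial $g$ of degree $k=O(\delta^{-1}\ln(2/\delta))$ with error at most $\delta$. Then $f(\vec n)=\operatorname{tr}g(A_{\vec n})$ has degree at most $k$, and $|f-\ln Q|\le\delta K$. The distribution proportional to $e^f$ is therefore at least $e^{-4\delta K}p$.

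The multilinear coefficients of $f$ are at most $2^k\max|f|$ in modulus. For each positive coefficient, substitute $n_T=1-\sum_{t\in T}(1-n_t)\prod_{t'\in T,\,t'<t}n_{t'}$. This writes $f/2$ as a constant minus at most $K(K+1)^k$ terms $a\mathbf 1_R$, where $R$ is a subcube and $0<a\le2^k\max|f|$.

Let $d_R(\vec n)$ be the number of constraints of $R$ that $\vec n$ violates, an affine function. As in Ref.~\cite{li}, the neuron $\tanh(b+\lambda d_R)$ with $\tanh b=e^{-a}$ tends to $e^{-a\mathbf 1_R}$ as $\lambda\to\infty$. Its outputs lie in $[e^{-a},1]$. Since $\max|f|=O(K\ln(2/\delta))$, a large $\lambda$ proves the claim.
\end{proof}

\section{Correlator product states (CPS)}\label{sec:cps}
For a smaller class of states we can bound the variational energy itself. Say that a nonzero $\psi$ has \emph{order $k$} if $\ln|\psi|$ is uniformly within $1/200$ of a polynomial of degree at most $k$, or if $\psi$ is a limit of such states. Its phases are arbitrary.

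Every CPS whose correlators involve at most $k$ sites has order $k$, whatever their number, range and values. So does every NPS whose neurons each couple to at most $k$ orbitals. A fully connected real RBM with $\|\vec w_\alpha\|_1\le\lambda$, $\lambda\ge1$, has order $\lceil\lambda\log_2(800\lambda^2N_h)\rceil$. To see this, note that $\ln(1+e^z)$ has derivative of modulus at most $1$ for $|\operatorname{Im}z|\le1$. Bernstein's theorem then applies to $\ln(1+e^{b+\lambda x})-\ln(1+e^b)$ with $\rho=1+1/\lambda$ and $M=2\lambda$.

Let $\Gamma$ project onto the occupied orbitals of $\Psi_{K,L}$, and let $\hat H=\sum_{rs}(1-2\Gamma)_{rs}\hat a_r^\dagger\hat a_s$. Its orbital energies are $\pm1$. Its unique ground state is $\Psi_{K,L}$, with energy $E_0$.

\begin{theorem}\label{thm:cps}
Let $L\ge4(k+1)^2$ and let $K\ge100L^2$ be even. Every normalized state $\psi$ of order $k$ satisfies
\begin{equation}
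\langle\psi|\hat H|\psi\rangle-E_0\ge10^{-6}\frac K{L^2},\qquad 1-|\langle\Psi_{K,L}|\psi\rangle|^2\ge2^{-12}.
\end{equation}
\end{theorem}

Taking $L=4(k+1)^2$ gives an energy error $\Omega(K/k^4)$. We use the following known result.

\begin{lemma}[Aspnes, Beigel, Furst and Rudich~\cite{aspnes}]\label{lem:parity}
The sign of a polynomial of degree $k<L$ on $\{0,1\}^L$ differs from parity on at least $\sum_{i\le(L-k-1)/2}\binom Li$ points. Consequently, if it has no zeros, its correlation with parity is at most $(k+1)/\sqrt L$ in modulus.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:cps}]
By continuity we may ignore limits. Fix a block, and let $q$ be the Born distribution of $\psi$ on it, conditioned on the occupations outside. It lives on one particle-number sector of the block. On that sector there is a distribution $\tilde q\propto e^{2f}$ with $\deg f\le k$ and $\|q-\tilde q\|_1\le e^{1/50}-1<1/32$.

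Let $\chi=1$ where $f\ge f\circ\tau$ and $\chi=-1$ elsewhere. For $t\in\{0,1\}^L$ put $\tau^t=\prod_i\tau_i^{t_i}$. Each coordinate of $\tau^t\vec n$ is affine in $t$. Hence $\chi(\tau^t\vec n)$ is the sign of a polynomial of degree at most $k$ in $t$, which has no zeros once a small positive constant is added. By (iv) and Lemma~\ref{lem:parity},
\[
\sum_{\vec n}\Delta\chi=\sum_{\vec n}\Delta(\vec n)\,2^{-L}\sum_t(-1)^{|t|}\chi(\tau^t\vec n)\le\tfrac12\|\Delta\|_1 .
\]
Put $\varepsilon=\|p_L-\tilde q\|_1$. By the choice of $\chi$,
\[
\|\Delta\|_1-2\varepsilon\le\|\tilde q-\tilde q\circ\tau\|_1=\sum(\tilde q-\tilde q\circ\tau)\chi\le\tfrac12\|\Delta\|_1+2\varepsilon .
\]
So $\varepsilon\ge1/16$ by (i), and $\|p_L-q\|_1\ge1/32$. It follows that
\[
\Big(\sum\sqrt{p_Lq}\Big)^2\le1-\tfrac14\|p_L-q\|_1^2\le1-2^{-12}.
\]
Let $\hat\Pi_b$ project block $b$ onto $\Phi_L$. Averaging over the outside occupations gives $\langle\psi|\hat\Pi_b|\psi\rangle\le1-2^{-12}$, which also bounds the fidelity. Each block has gap $1$ in Fock space, so $\hat H-E_0\ge\sum_{b=1}^m(1-\hat\Pi_b)$. Finally, $2^{-12}m\ge10^{-6}K/L^2$.
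\end{proof}

\section{Conclusion}
NPS, FNN and NNBF are all universal, but at arbitrary precision a generic half-filled determinant separates the first two exponentially from the third. For NPS with regular neurons, a separation of size $2^{\Omega(\sqrt K)}$ survives at constant relative entropy. It comes from the moduli alone, and switching among the standard activations does not remove it. This gives a rigorous reason to combine such correlators with a determinant, an orbital rotation or additional layers.

Two limitations remain. First, we have not proved a superpolynomial bound at constant infidelity for general NPS. Corollary~\ref{cor:fid} needs a floor on the amplitudes and gives an infidelity that decreases with $L$, and Theorem~\ref{thm:cps} needs low order. Second, the determinants $\Psi_{K,L}$ are designed for the purpose. We do not know whether uniformly random determinants, or the Fermi sea of a given lattice, are as hard at finite precision.

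\section*{Appendix: Proof of Lemma~\ref{lem:ring}}
\subsection{Construction of the ring}
Let $W=30L+1$. The basis orbitals are:
\begin{itemize}
\item $e^\pm_{i,a}$, for layers $1\le i\le L$ and channels $1\le a\le W$;
\item two detectors $e^\pm$;
\item $l_{L+1,a}$, for $2\le a\le W$.
\end{itemize}
Their number is $(2L+1)W+1=K_L$. Define
\[
l_{i,a}=\frac{e^+_{i,a}+e^-_{i,a}}{\sqrt2},\quad r_{i,a}=\frac{e^+_{i,a}-e^-_{i,a}}{\sqrt2},\quad
u=\frac{e^++e^-}{\sqrt2},\quad l_{L+1,1}=\frac{e^+-e^-}{\sqrt2}.
\]
Given $V_0,\dots,V_L\in O(W)$, put $v_a=\sum_b(V_0)_{ba}l_{1,b}$ and
\[
\xi_0=v_1\wedge\dots\wedge v_{15L},\qquad\eta_0=v_W\wedge\xi_0,\qquad
\beta_i=\bigwedge_{a=1}^W\frac{r_{i,a}+\sum_b(V_i)_{ba}l_{i+1,b}}{\sqrt2}.
\]
The determinant is
\begin{equation}
\Phi_L=\frac{u+v_W}{\sqrt2}\wedge\xi_0\wedge\beta_1\wedge\dots\wedge\beta_L .\label{eq:ring}
\end{equation}
It has $1+15L+WL=K_L/2$ orthonormal occupied orbitals. Let $\tau$ exchange the two detectors, and let $\tau_i$ exchange $e^+_{i,a}$ with $e^-_{i,a}$ for all $a$.

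To prove (iv), apply $\tau_i\tau$, and then negate all basis orbitals in layers beyond $i$ and all $l_{L+1,a}$ with $a\ge2$. This signed permutation negates $r_{j,a}$ for $j\ge i$ and $l_{j,a}$ for $j>i$. It fixes $u$ and the other $r$'s and $l$'s. Each occupied orbital in Eq.~\eqref{eq:ring} is thus preserved up to sign. Hence $p_L\circ\tau_i=p_L\circ\tau$, which gives (iv).

\subsection{Representation of $\Delta$ by a matrix product}
Identify each register $\operatorname{span}\{l_{i,a}\}_a$ with $\mathbb R^W$. Its Fock space has basis $|A\rangle$, $A\subseteq\{1,\dots,W\}$, and carries the natural action of $O(W)$. For a state $\xi$ of register $i$, define $M_y$ by
\begin{equation}
\xi\wedge\beta_i=\sum_ye_y\wedge V_iM_y\xi ,\label{eq:kraus}
\end{equation}
where $e_y$ runs over the occupation basis of layer $i$, and $M_y\xi$ belongs to register $i+1$. The operators $M_y$ do not depend on $V_i$. For $V_i=1$, each channel contributes one of the factors
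\[
\frac{r+l'}{\sqrt2}=\frac{e^+-e^-}2+\frac{l'}{\sqrt2},\qquad
l\wedge\frac{r+l'}{\sqrt2}=-\frac{e^+\wedge e^-}{\sqrt2}+\frac{e^++e^-}2\wedge l',
\]
where the indices $i,a$ are omitted and $l'=l_{i+1,a}$. Let $T_0$ and $T_2$ be the sets of empty and doubly occupied channels of $y$, and let $T=T_0\cup T_2$. Then
\begin{equation}
M_y|A\rangle=\begin{cases}\pm2^{-W+|T|/2}\,|A\triangle T\rangle,&A\cap T=T_2,\\0,&\text{otherwise.}\end{cases}\label{eq:M}
\end{equation}
Singly occupied channels are teleported, and the others are measured and flipped. Each pair $(T_0,T_2)$ arises from $2^{W-|T|}$ patterns $y$.

For a unit vector $\xi$ and $V_i=1$, we also have $\xi\wedge\beta_i=2^{-W/2}\sum_A\pm\,\xi\wedge r_{A^c}\wedge|A\rangle$, with $r_{A^c}=\bigwedge_{a\notin A}r_{i,a}$. The vectors $\xi\wedge r_{A^c}$ are orthonormal, so
\begin{equation}
\sum_yM_y\xi\xi^TM_y^T=2^{-W}\,\mathbf 1.\label{eq:mixed}
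\end{equation}

For $\mathbf y=(y_1,\dots,y_L)$ put $\xi_{\mathbf y}=V_LM_{y_L}\cdots V_1M_{y_1}\xi_0$, and define $\eta_{\mathbf y}$ in the same way. Iterating Eq.~\eqref{eq:kraus} gives
\[
\Phi_L=\frac1{\sqrt2}\sum_{\mathbf y}e_{y_1}\wedge\dots\wedge e_{y_L}\wedge\big[(-1)^{|\mathbf y|}u\wedge\xi_{\mathbf y}+\eta_{\mathbf y}\big],
\]
where $|\mathbf y|$ is the number of electrons in the layers. Let $A\subseteq\{2,\dots,W\}$ label the occupied orbitals $l_{L+1,a}$, and put $A^+=A\cup\{1\}$. When only the detector $e^\pm$ is occupied,
\begin{align}
\Phi_L(\mathbf y,A,\pm)&=\tfrac12\big[(-1)^{|\mathbf y|}\xi_{\mathbf y}(A)\pm\eta_{\mathbf y}(A^+)\big],\label{eq:amp}\\
\Delta(\mathbf y,A,\pm)&=\pm(-1)^{|\mathbf y|}\,\xi_{\mathbf y}(A)\,\eta_{\mathbf y}(A^+).\label{eq:Delta}
\end{align}
All other configurations are fixed by $\tau$, so $\Delta$ vanishes on them.

\subsection{Decay of the Fourier transform}
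We prove (ii) for every choice of the $V_i$. By Eq.~\eqref{eq:Delta}, the sum in (ii) has modulus at most
\begin{equation}
2\Big|\sum_A\lambda(A)\langle A^+|X_L|A\rangle\Big|\le2\cdot2^{W/2}\|X_L\|_2 .\label{eq:end}
\end{equation}
Here $\|\cdot\|_2$ is the Hilbert--Schmidt norm, and
\[
X_0=\eta_0\xi_0^T,\qquad X_i=V_i\,\mathcal T_i(X_{i-1})V_i^T,\qquad\mathcal T_i(X)=\sum_y\lambda_i(y)M_yXM_y^T,
\]
for certain factors $\lambda,\lambda_i$ of modulus one.

By Eq.~\eqref{eq:mixed} and the Cauchy--Schwarz inequality, every matrix element of $X_1$ between unit vectors has modulus at most $2^{-W}$. Thus $\|X_1\|_2\le2^{-W/2}$.

Each $X_i$ raises the particle number by one, so it is a combination of operators $|A\rangle\langle A'|$ with $A\ne A'$. By Eq.~\eqref{eq:M}, $\mathcal T_i$ maps such an operator to a combination of the $|A\triangle T\rangle\langle A'\triangle T|$ with $T$ disjoint from $A\triangle A'$. Each coefficient has modulus at most $2^{W-|T|}\,2^{-2W+|T|}=2^{-W}$.

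So $\mathcal T_i$ is block diagonal, with blocks labeled by $(A\setminus A',A'\setminus A)$. A block with $A\ne A'$ has dimension $2^{W-|A\triangle A'|}\le2^{W-1}$, and hence norm at most $1/2$. Therefore $\|X_L\|_2\le2^{1-L}2^{-W/2}$, and Eq.~\eqref{eq:end} gives (ii).

\subsection{Survival of the interference}
Now let the $V_i$ be independent and Haar distributed. We show that $\mathcal A=\frac12\|\Delta\|_1=\sum_{\mathbf y,A}|\xi_{\mathbf y}(A)\eta_{\mathbf y}(A^+)|$ has mean greater than $1/4$. The mechanism is related to the slow loss of information in monitored free fermions~\cite{fidkowski}.

Call $(\xi,\eta)$ a \emph{nested pair of type $(c,d)$} if $\xi$ is a $c$-electron determinant on $c+d+1$ modes and $\eta=v\wedge\xi\ne0$ for some vector $v$. The orthogonal group acts transitively on normalized pairs of a given type, up to signs. The pair $(\xi_0,\eta_0)$ has type $(15L,15L)$.

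Unless one member becomes zero, nestedness is preserved by wedging with a determinant, by taking the component in which a mode is empty, and by contraction $\iota$ with a mode. The first two cases are immediate. In the third, $\iota\xi\ne0$, so we can add to $v$ an occupied orbital of $\xi$ to make $\iota v=0$. Then $\iota\eta=-v\wedge\iota\xi$. By Eq.~\eqref{eq:kraus}, each $M_y$ therefore preserves nestedness.

Let $\mu_c$ be the mean length of a standard Gaussian vector in $\mathbb R^c$. It increases with $c$ and satisfies $\mu_c\mu_{c+1}=c$. Put $h_c=\mu_{c+2}$, so that
\begin{equation}
c+1\le h_c^2\le c+2,\qquad h_0^2=\pi/2.\label{eq:h}
\end{equation}

\begin{lemma}\label{lem:urn}
Let $(\xi,\eta)$ be a normalized nested pair of type $(c,d)$, and let $V$ be Haar distributed. Let $\Pi$ project onto $c-c'$ given modes being occupied and $d-d'$ other given modes being empty, where $0\le c'\le c$ and $0\le d'\le d$. Then
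\begin{equation}
\mathbb E\,\|\Pi V\xi\|\,\|\Pi V\eta\|=\frac{c!\,d!\,(c'+d'+1)!}{c'!\,d'!\,(c+d+1)!}\,\frac{h_ch_d}{h_{c'}h_{d'}}.\label{eq:urn}
\end{equation}
\end{lemma}

\begin{proof}
First take one occupied mode. Let $R_j$ be the length of the first $j$ coordinates of a standard Gaussian vector in $\mathbb R^{c+d+1}$. The product of norms is distributed as $R_cR_{c+1}/R_{c+d+1}^2$. The length and direction of a Gaussian vector are independent. Using this in dimensions $c+d+1$ and $c+1$, the mean is
\[
\frac{c+1}{c+d+1}\,\frac{\mu_c}{\mu_{c+1}}=\frac{c}{c+d+1}\,\frac{h_c}{h_{c-1}}.
\]
For one empty mode, exchange $c$ and $d$.

If both norms are nonzero, the pair left on the other modes is nested of type $(c-1,d)$ or $(c,d-1)$. An independent Haar rotation of those modes does not change the law of $V$. The formula follows by induction on the number of measured modes.
\end{proof}

Let $G_i(c,d)$ be the mean of $\mathcal A$ for a chain of $i$ layers started from a randomly rotated normalized pair of type $(c,d)$, where $c+d=W-1$. For $i=0$ there are $\binom{c+d}c$ contributing sets $A$, each with $c'=d'=0$. Hence
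\begin{equation}
G_0(c,d)=\frac{2h_ch_d}{\pi W}.\label{eq:G0}
\end{equation}

Next consider one layer, and write $|T_2|=c-c'$ and $|T_0|=d-d'$. If $c'<0$ or $d'<0$, one member of the pair vanishes. Otherwise there are $W!/[(c-c')!\,(d-d')!\,(c'+d'+1)!]$ choices of $(T_0,T_2)$. For each of them, Eq.~\eqref{eq:M} shows that the sum of $\|M_y\xi\|\|M_y\eta\|$ over its patterns $y$ is $2^{-W}\|\Pi\xi\|\|\Pi\eta\|$. Lemma~\ref{lem:urn} now gives
\begin{equation}
G_i(c,d)=\sum_{c',d'}2^{-c-d}\binom c{c'}\binom d{d'}\,\omega\;G_{i-1}(c'+d-d',\,d'+c-c'),\qquad\omega=\frac{h_ch_d}{2h_{c'}h_{d'}}.
\end{equation}
Thus $\mathbb E\mathcal A=\mathbb E[\omega_1\cdots\omega_LG_0]$ along a Markov chain in which $c'$ and $d'$ are independent binomials with parameter $1/2$.

After any step, each of $c$ and $d$ has law $\operatorname{Bin}(W-1,1/2)$. Consequently $\mathbb E(c+1)^{-1}\le2/W$, and likewise for $d$. This also holds at the start. By Eq.~\eqref{eq:h} and concavity, $\mathbb E[\ln h_{c'}^2\mid c]\le\ln\frac{c+4}2$. Hence
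\[
\mathbb E\ln\omega_i\ge\frac12\,\mathbb E\Big[\ln\frac{c+1}{c+4}+\ln\frac{d+1}{d+4}\Big]\ge-\frac32\,\mathbb E\Big[\frac1{c+1}+\frac1{d+1}\Big]\ge-\frac6W .
\]
Moreover $\mathbb E\ln(c+1)\ge-\ln\mathbb E(c+1)^{-1}\ge\ln(W/2)$, so Eq.~\eqref{eq:G0} gives $\mathbb E\ln G_0\ge-\ln\pi$. By Jensen's inequality,
\[
\mathbb E\mathcal A\ge\frac{e^{-6L/W}}\pi\ge\frac{e^{-1/5}}\pi>\frac14 .
\]
Therefore (i) holds with positive probability.

\subsection{Equality of the supports}
Negating the columns $1$ and $W$ of $V_0$ preserves each connected component of $O(W)^{L+1}$. It sends $(\xi_{\mathbf y},\eta_{\mathbf y})$ to $(-\xi_{\mathbf y},\eta_{\mathbf y})$, so it exchanges the two amplitudes in Eq.~\eqref{eq:amp} up to sign. These amplitudes are analytic in the $V_i$. On each component, therefore, either both vanish identically or both are nonzero almost everywhere. Hence (iii) holds almost surely.

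Any choice of the $V_i$ satisfying both (i) and (iii) completes the proof of Lemma~\ref{lem:ring}. \qed

\end{document}
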